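\documentclass[a4paper]{article}
\usepackage{amsfonts, amssymb, amsthm, amsmath}
\usepackage[utf8]{inputenc}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}^n}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}

\title{On the best possible complexity constants of quadratic interpolation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error bounds behind the complexity analysis of derivative-free trust-region algorithms are proved for a given sample set, and they improve as the set becomes better poised. We ask how small the constants can be when the set is free. For determined quadratic models in $n$ variables the answer is $L\sqrt n+n\sqrt{\kappa(\kappa+L)}$, up to absolute factors, where $L$ is the Lipschitz constant of the gradient and $\kappa$ is the tolerance in the interpolation conditions. The order $L\sqrt n$ of exact interpolation is attained only by badly poised sets, because every $\Lambda$-poised set has constants of order at least $Ln/\Lambda$. For minimum Frobenius norm models we find the optimal constants for every number of points, up to a logarithmic factor. Finally, we show that minimizing the spectral norm instead allows exact interpolation at order $n^2$ points with constants independent of the dimension.
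\end{abstract}

\noindent\textbf{Keywords}: Quadratic interpolation, Derivative-free optimization, Poisedness, Minimum Frobenius norm, Lower bounds

\section{Introduction}

A model-based derivative-free algorithm replaces a function $f:\R^n\to\R$, on a ball $\overline B(y^0,\delta)$, by a quadratic polynomial $\m$ computed from a sample set $\Y=\{y^0,\dots,y^p\}$ in that ball. Following~\cite{VKPS,SS}, we require
\begin{equation}\label{eq_relaxed}
\abs{\m(y^j)-f(y^j)}\le\kappa\delta^2,\quad j=0,\dots,p,
\end{equation}
so that $\kappa=0$ is exact interpolation. When $\nabla f$ has Lipschitz constant $L$, the model enters the complexity analysis through the three constants in
\begin{equation}\label{eq_constants}
\abs{\m(x)-f(x)}\le\kappa_f\delta^2,\qquad \norm{\nabla \m(x)-\nabla f(x)}\le\kappa_g\delta,\qquad\norm{\nabla^2\m}\le\kappa_H,
\end{equation}
where $x$ ranges over the ball.

Schwertner and Sobral~\cite{SS}, building on~\cite{CSV,VKPS}, tabulated these constants for $\Lambda$-poised sets. For determined quadratic models their entries are $O(\Lambda n^4(\kappa+L))$. Every nonzero entry of their table increases with $\Lambda$, and is comparable to $\kappa+L$ times a factor that involves neither $\kappa$ nor $L$. This suggests that well-poised sets are the best ones, and that a tolerance $\kappa=L$ costs only a constant factor. To test both suggestions we ask: \emph{what are the smallest constants in~\eqref{eq_constants} over all sample sets of a given size?} Both turn out to be false.

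Sharper estimates have appeared since~\cite{SS}. For linear models, see~\cite{CWY} for sharp pointwise errors and~\cite{CS} for a gradient error of order $L\sqrt n\,\delta$ when $\Lambda=1+O(1/n)$. The analysis in~\cite{CSS} allows a quadratic term, and its Corollary~2.10 takes a Hessian bound of order $\sqrt n$ as a hypothesis. Hessian bounds for several quadratic models are derived in~\cite{CHR}. For determined quadratic models, the best constants we know of are $O(Ln)$, on a coordinate stencil with $\kappa=0$~\cite[Proposition~2.4]{CX}. Optimal sample sets have been studied for other criteria, namely the constant $\Lambda$~\cite[Section~2.5]{Rag} and the Lebesgue constant of linear interpolation~\cite{Nev}. We are not aware of earlier lower bounds on the growth of $\kappa_H$ that hold for all sample sets.

Put $k=p/n$ and $\sigma=\sqrt{\kappa(\kappa+L)}$. Our results are the following.
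\begin{itemize}
\item For determined models, the infimum of each constant in~\eqref{eq_constants} has the exact order $L\sqrt n+n\sigma$, which an explicit set attains. For $\kappa=0$, sets with bounded $\Lambda$ are worse by a factor of order at least $\sqrt n$ (Theorem~\ref{th_determined}).
\item For minimum Frobenius norm models, the optimal $\kappa_H$ has order $L\sqrt k+k\sigma$, and the optimal $\kappa_f$ and $\kappa_g$ have order $L\sqrt k+(k+\sqrt n)\sigma$. The lower bounds lose a factor of at most $\log^2(p+1)$, and none if $\kappa\ge L$ or $p$ has order $n^2$ (Theorem~\ref{th_mfn}).
\item The lower bounds hold for all interpolation models that depend linearly on the data, and linearity is essential. For $\kappa=0$ and $p\le n^2/10^4$, the minimum spectral norm model on a suitable set has all three constants at most $172L$ (Theorem~\ref{th_spectral}).
\end{itemize}

Section~\ref{sec_prelim} contains the assumptions and three lemmas. Determined models are treated in Section~\ref{sec_det} and underdetermined ones in Section~\ref{sec_under}. Section~\ref{sec_concl} collects the orders in a table and states what remains open.

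We write $q=(n^2+3n)/2$ and always assume $n<p\le q$. The Euclidean and spectral norms are $\norm{\cdot}$, the Frobenius and nuclear norms are $\norm{\cdot}_F$ and $\norm{\cdot}_*$, and $\Sy$ is the space of symmetric matrices. Open and closed balls are $B$ and $\overline B$, and $e_j$ is a canonical vector. The class $\F_L$ consists of the functions on $\R^n$ with $L$-Lipschitz gradient. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants only.

\section{Complexity constants}\label{sec_prelim}

We use the relaxed models of~\cite{SS}, which interpolate numbers $\gamma_j$ close to $f(y^j)$.

\begin{assumption}\label{as_data}
$f\in\F_L$ with $L>0$, and $\abs{\gamma_j-f(y^j)}\le\kappa\delta^2$ for $j=0,\dots,p$.
\end{assumption}

\begin{assumption}\label{as_scheme}
$\Y\subset\overline B(y^0,\delta)$ and $\m=\sum_{j=0}^p\gamma_j\ell_j$, where the $\ell_j$ are fixed polynomials of degree at most two with $\ell_j(y^i)=\mathbf 1_{i=j}$, and $\sum_j a(y^j)\ell_j=a$ for every affine function $a$.
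\end{assumption}

Determined and minimum Frobenius norm models on poised sets satisfy Assumption~\ref{as_scheme}, with their Lagrange polynomials~\cite[Chapters~3 and~5]{CSV}.

\begin{defn}
A \emph{scheme} is a set $\Y$ together with polynomials $\ell_j$ as in Assumption~\ref{as_scheme}. Its constants $\kappa_f,\kappa_g,\kappa_H$ are the smallest numbers for which~\eqref{eq_constants} holds for all $f$ and $\gamma$ as in Assumption~\ref{as_data}. It is \emph{$\Lambda$-poised} if $\abs{\ell_j}\le\Lambda$ on $\overline B(y^0,\delta)$ for all $j$.
\end{defn}

The substitution $f\mapsto\delta^{-2}f(y^0+\delta\,\cdot)$ preserves the constants, so we take $y^0=0$ and $\delta=1$. By the \emph{model of $f$} we mean the one with $\gamma_j=f(y^j)$. When $\kappa=0$, the same substitution shows that shrinking $\Y$ does not change $\kappa_H$. Hence, unlike linear models, quadratic models cannot be made accurate just by sampling in a smaller ball.

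Our test functions have locally Lipschitz gradients, and we verify that they belong to $\F_L$ by bounding their Hessians almost everywhere. Let $\theta(t)$ equal $1$, $1-2(t-1)^2$, $2(2-t)^2$ and $0$ on $[0,1]$, $[1,\frac32]$, $[\frac32,2]$ and $[2,\infty)$, respectively. The cutoff $\chi_{z,r}(x)=\theta(\norm{x-z}/r)$ takes values in $[0,1]$, equals $1$ on $\overline B(z,r)$, vanishes outside $B(z,2r)$, and satisfies
\begin{equation}\label{eq_cutoff}
\norm{\nabla\chi_{z,r}}\le 2/r,\qquad\norm{\nabla^2\chi_{z,r}}\le4/r^2 .
\end{equation}

The first lemma transfers lower bounds from $\kappa_H$ to the other two constants.

\begin{lemma}\label{lem_basic}
Every scheme has $\kappa_H\ge\max\{L,2\kappa\}\ge\sigma$ and $\kappa_H\lesssim\kappa_f\lesssim\kappa_g$.
\end{lemma}
\begin{proof}
Since $p>n$, there is $\lambda\in\R^{p+1}$ with $\sum\abs{\lambda_j}=1$ and $\sum\lambda_ja(y^j)=0$ for all affine $a$. If $\lambda_j\neq0$, then $\ell_j$ is not affine. Every multiple of $\ell_j$ is its own model, so $\kappa_H\ge L$. With $f=0$ and $\gamma_j=\kappa\operatorname{sign}\lambda_j$ we get $\kappa=\sum\lambda_j\m(y^j)\le\kappa_H/2$.

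Since $p+1<4^n$, a comparison of volumes gives $x\in\overline B(0,1)$ with $\dist(x,\Y)\ge1/4$. The function $\frac L{256}\chi_{x,1/8}\in\F_L$ vanishes on $\Y$, so $\kappa_f,\kappa_g\ge L/256$. For a unit vector $u$ and $H=\nabla^2\m$ we have
\[
u^THu=\m(u)+\m(-u)-2\m(0),\qquad 2Hu=\nabla\m(u)-\nabla\m(-u).
\]
Therefore $\kappa_H\le4\kappa_f+L\lesssim\kappa_f$ and $\kappa_H\le\kappa_g+L\lesssim\kappa_g$. Finally, integration from $y^0$ gives $\kappa_f\le\kappa+\kappa_g\lesssim\kappa_g$.
\end{proof}

Call $R\in\Sy$ a \emph{density} if it is positive semidefinite with trace one. It defines the semi-inner product $\langle A,B\rangle_R=\operatorname{tr}(RAB)$ on $\Sy$, with seminorm $\norm{\cdot}_R$. The next lemma is an averaging argument familiar from the theory of summing operators~\cite{GL}.

\begin{lemma}\label{lem_gauss}
Let $T_i:\R^{N_i}\to\Sy$ be finitely many linear maps such that $\norm{\sum_iT_ia_i}\le K$ whenever all $\norm{a_i}\le1$. Then, for every density $R$,
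\[
\sum_i\Big(\sum_s\norm{T_ie_s}_R^2\Big)^{1/2}\le\frac\pi2\sqrt n\,K .
\]
In particular, $R=I/n$ gives $\sum_i(\sum_s\norm{T_ie_s}_F^2)^{1/2}\le\frac\pi2nK$.
\end{lemma}
\begin{proof}
Maximizing $u^T(\sum_iT_ia_i)v$ over the $a_i$ gives
\[
\sum_i\Big(\sum_s\big(u^T(T_ie_s)v\big)^2\Big)^{1/2}\le K\norm u\norm v .
\]
Take independent $u\sim N(0,R)$ and $v\sim N(0,I)$. The right side has mean at most $K\sqrt n$. Any centered Gaussian vector $\xi$ satisfies $\mathbb E\norm\xi\ge\norm{(\mathbb E\abs{\xi_s})_s}=\sqrt{2/\pi}\,(\mathbb E\norm\xi^2)^{1/2}$. Apply this to each term on the left, first in $v$ and then in $u$.
\end{proof}

The last lemma will show that the affine parts of the models can account for only a few interpolation conditions.

\begin{lemma}\label{lem_rank}
Let $W_a,A_a\in\R^{n\times n}$ be indexed by a finite set, with $\norm{W_a}_F\le1$. Suppose that the matrix $[\langle W_a,A_b\rangle_F]_{a,b}$ differs from the identity by a matrix of rank at most $r$, where $r\ge1$. Then fewer than $2r$ indices have $\norm{A_a}_F<1/2$.
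\end{lemma}
\begin{proof}
Otherwise, let $G$ be the principal submatrix on $2r$ such indices. It fixes every vector of a subspace of dimension $r$, so $\norm G_*\ge r$. But, summing over these indices, $\norm G_*\le(\sum\norm{W_a}_F^2)^{1/2}(\sum\norm{A_a}_F^2)^{1/2}<r$.
\end{proof}

\section{Determined models}\label{sec_det}

The determined case is $p=q$. We prove the three estimates of this section for all $n<p\le q$, since they are needed again in Section~\ref{sec_under}.

\subsection{A sample set with two step lengths}

List the pairs $(i,j)$ with $1\le i\le j\le n$ by nondecreasing $j-i$, and let $\mathcal S$ consist of the first $p-n$ pairs. For $0<h\le1/2$, put $x^i=-e_i/2$ and
\[
\Y_h=\{0,he_1,\dots,he_n\}\cup\{x^i:(i,i)\in\mathcal S\}\cup\{x^i+he_j:(i,j)\in\mathcal S,\ i<j\}.
\]
The banded order resembles Powell's initial set~\cite{Pow}, and stencils with two radii occur in generalized simplex Hessians~\cite{HJP}. Estimating each Hessian entry separately, as in~\cite[Theorem~24]{CHR}, gives $O(Ln)$ for $p=q$ and $\kappa=0$, whatever $h$ is. The gain for small $h$ comes from the fact that a whole row of the upper triangle is then close to part of a single difference of gradients.

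\begin{theorem}\label{th_upper}
The minimum Frobenius norm model on $\Y_h$ exists and is unique, and it is the determined model if $p=q$. With $\eta=Lh+4\kappa/h$, its constants satisfy
\[
\kappa_H\le3L\sqrt k+8k\eta,\qquad\kappa_g\le\sqrt n\,\eta+\kappa_H+L,\qquad\kappa_f\le\kappa+\kappa_g .
\]
In particular, $h=\frac12\min\{1,\max\{n^{-1/2},\sqrt{\kappa/L}\}\}$ gives
\[
\kappa_H\lesssim L\sqrt k+k\sigma,\qquad\kappa_f,\kappa_g\lesssim L\sqrt k+(k+\sqrt n)\sigma .
\]
\end{theorem}
\begin{proof}
Write $\gamma(y)$ for the datum at $y$, and $\m(x)=\gamma(0)+g^Tx+\frac12x^THx$. The interpolation conditions are equivalent to
\begin{align}
g_j&=\frac{\gamma(he_j)-\gamma(0)}h-\frac h2H_{jj},&&1\le j\le n,\label{eq_g}\\
H_{ii}&=\frac2{h+1/2}\Big(\frac{\gamma(he_i)-\gamma(0)}h+2\big(\gamma(x^i)-\gamma(0)\big)\Big),&&(i,i)\in\mathcal S,\label{eq_diag}\\
H_{ij}&=-\frac2h\big(\gamma(x^i+he_j)-\gamma(x^i)-\gamma(he_j)+\gamma(0)\big),&&(i,j)\in\mathcal S,\ i<j.\notag
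\end{align}
The other entries in the upper triangle of $H$ are free, so the minimum Frobenius norm model sets them to zero. Taylor's inequality gives $\abs{H_{ii}}\le L+8\kappa/h\le L+2\eta$, and then $\abs{g_j-\partial_jf(0)}\le Lh+2\kappa/h+4\kappa\le\eta$.

Let $U_{ij}=-2(\partial_jf(x^i)-\partial_jf(0))$ for $(i,j)\in\mathcal S$ with $i<j$, and $U_{ij}=0$ otherwise. Taylor's inequality also gives $\abs{H_{ij}-U_{ij}}\le2\eta$ for $i<j$. Let $b$ be the largest value of $j-i$ in $\mathcal S$. Each row of $U$ has norm at most $L$, and each column has at most $b$ nonzero entries. Thus
\[
\norm{Ux}^2\le L^2\sum_i\ \sum_{j:U_{ij}\ne0}x_j^2\le L^2b\norm x^2 .
\]
Now $H$ is the sum of $U+U^T$, a diagonal matrix of norm at most $L$, and a matrix with at most $2b+1$ nonzero diagonals and entries bounded by $2\eta$. Hence $\norm H\le L(1+2\sqrt b)+2(2b+1)\eta$. All pairs with $j-i<b$ belong to $\mathcal S$, so $p-n\ge bn/2$, that is, $b+2\le2k$. The bound on $\kappa_H$ follows, since $(1+2\sqrt b)^2\le\frac92(b+2)$. The other two bounds follow from $\norm{g-\nabla f(0)}\le\sqrt n\,\eta$. For the stated $h$ we have $\eta\le L/(2\sqrt n)+9\sigma$, and we conclude using $k\le2n$.
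\end{proof}

\subsection{Lower bounds for all sample sets}

Points that are close together amplify the tolerance, while points that are far apart can be perturbed independently by a smooth function. The next theorem combines the two effects.

\begin{theorem}\label{th_spacing}
Every scheme has $\kappa_H\gtrsim k\sigma$. Every $\Lambda$-poised scheme has $\kappa_H\gtrsim Lk/\Lambda$, even if $\kappa=0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_basic} and $\Lambda\ge1$, we may assume $p\ge16n$. Let $y^{j'}$ be a nearest neighbor of $y^j$ in $\Y$, let $d_j=\norm{y^j-y^{j'}}\le2$, and put $\omega_j=\kappa+Ld_j^2/64$. The balls $B(y^j,d_j/2)$ are disjoint. By~\eqref{eq_cutoff}, whenever all $\abs{a_j}\le1$, the function $f=\sum_ja_j\frac{Ld_j^2}{64}\chi_{y^j,d_j/4}$ and the data $\gamma_j=a_j\omega_j$ satisfy Assumption~\ref{as_data}. Lemma~\ref{lem_gauss} gives
\begin{equation}\label{eq_sum}
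\sum_j\omega_j\norm{\nabla^2\ell_j}_F\le\frac\pi2n\kappa_H .
\end{equation}

There is a set $J$ of at least $(p+1)/4$ indices such that $j'\notin J$ for all $j\in J$. To see this, toss a coin for each index and keep $j$ when $j$ shows heads and $j'$ shows tails. Put $u_i=(y^i-y^{i'})/d_i$ and $c_i=(y^i+y^{i'})/2$. For $i,j\in J$,
\[
\mathbf 1_{i=j}=\frac{d_j}{d_i}\big(\ell_j(y^i)-\ell_j(y^{i'})\big)=u_i^T\big(d_j\nabla\ell_j(0)\big)+\langle u_ic_i^T,d_j\nabla^2\ell_j\rangle_F .
\]
The first term on the right is a matrix of rank at most $n$. By Lemma~\ref{lem_rank}, at least $\abs J-2n\ge p/8$ indices have $d_j\norm{\nabla^2\ell_j}_F\ge1/2$. Then~\eqref{eq_sum} yields
\[
\kappa_H\ge\frac k{8\pi}\min_j\Big(\frac\kappa{d_j}+\frac{Ld_j}{64}\Big).
\]
The minimum is at least $\max\{\kappa/2,\sqrt{\kappa L}/4\}\ge\sigma/5$. If the scheme is $\Lambda$-poised, then $\norm{\nabla\ell_j(0)}\le\Lambda$ and $\norm{\nabla^2\ell_j}\le4\Lambda$. So $1=\ell_j(y^j)-\ell_j(y^{j'})\le5\Lambda d_j$, and the minimum is at least $L/(320\Lambda)$.
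\end{proof}

The main difficulty is the case $\kappa=0$ with no hypothesis on the geometry. The points may then cluster at many scales, and we must exclude a gain beyond that of $\Y_h$. We do so by perturbing whole clusters of $O(n)$ points.

\begin{theorem}\label{th_clusters}
Every scheme has $\kappa_H\gtrsim Lp/n^{3/2}$.
\end{theorem}
\begin{proof}
Let $M=1024(n+1)$. By Lemma~\ref{lem_basic} we may assume $p+1\ge M$.

\emph{Step 1: anchors.} For $y\in\Y$, let $\rho(y)>0$ be the smallest radius for which $\overline B(y,\rho(y))$ contains at least $M$ sample points. Scan these closed balls by increasing radius, and keep a ball if it is disjoint from those already kept. The set $Z$ of kept centers, which we call anchors, has $\abs Z\le(p+1)/M$. Every $y\in\Y$ lies within $2\rho(y)$ of an anchor.

\emph{Step 2: clusters.} We select doubling balls, as is customary for non-doubling measures~\cite{Tol}. Let $N(y,r)=\abs{\Y\cap B(y,r)}$, so that $N(y,\rho(y))<M$. Take the smallest $j\ge1$ with $N(y,4^{-j}\rho(y))\ge256^{-j}M$, which exists because $N(y,r)\ge1$. Put $r(y)=4^{-j}\rho(y)$. Then $N(y,r(y))\le N(y,4r(y))<256^{1-j}M$, and therefore
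\begin{equation}\label{eq_doubling}
N(y,4r(y))\le256\,N(y,r(y)),\qquad 16\le\frac{\rho(y)^2}{r(y)^2}\le16\sqrt{\frac M{N(y,r(y))}} .
\end{equation}
Scan the balls $B(y,2r(y))$ by decreasing radius, again keeping a ball if it is disjoint from those already kept. Denote the kept centers by $w_i$, and put
\[
r_i=r(w_i),\quad\rho_i=\rho(w_i),\quad C_i=\Y\cap B(w_i,r_i),\quad N_i=\abs{C_i}.
\]
The balls $B(w_i,4r_i)$ cover $\Y$, so~\eqref{eq_doubling} gives $\sum_iN_i\ge(p+1)/256$. For each $i$, fix an anchor $z_i$ with $\norm{w_i-z_i}\le2\rho_i$.

\emph{Step 3: many local perturbations have large model Hessians.} On polynomials of degree at most two, define the inner product
\[
\langle Q,P\rangle_i=\rho_i^{-4}Q(z_i)P(z_i)+\rho_i^{-2}\nabla Q(z_i)^T\nabla P(z_i)+\langle\nabla^2Q,\nabla^2P\rangle_F .
\]
The polynomials that vanish on $C_i$ form a subspace of codimension $N_i$, because the $\ell_j$ exist. Let $Q_{i,1},\dots,Q_{i,N_i}$ be an orthonormal basis of its orthogonal complement, and let $P_{i,s}$ be the model of $\chi_{w_i,r_i}Q_{i,s}$. Then $P_{i,s}$ agrees with $Q_{i,s}$ on $C_i$ and vanishes on every other cluster. Hence
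\begin{equation}\label{eq_biorth}
\langle Q_{i',s'},P_{i,s}\rangle_{i'}=\mathbf 1_{(i',s')=(i,s)} .
\end{equation}
Restrict~\eqref{eq_biorth} to the clusters assigned to one anchor. The value and gradient terms are then all evaluated at the same point, so they form a matrix of rank at most $n+1$. Also $\norm{\nabla^2Q_{i',s'}}_F\le1$. By Lemma~\ref{lem_rank}, fewer than $2(n+1)$ of these pairs $(i,s)$ have $\norm{\nabla^2P_{i,s}}_F<1/2$. Let $N_i'\le N_i$ be the number of $s$ with $\norm{\nabla^2P_{i,s}}_F\ge1/2$. Summing over the anchors,
\[
\sum_iN_i'\ge\frac{p+1}{256}-2(n+1)\frac{p+1}M=\frac{p+1}{512}.
\]

\emph{Step 4: combining the perturbations.} Let $Q=\sum_sa_sQ_{i,s}$ with $\norm a\le1$. On $B(w_i,2r_i)\subset B(z_i,\frac52\rho_i)$, expansion about $z_i$ and the Cauchy--Schwarz inequality give $\abs Q\le5\rho_i^2$ and $\norm{\nabla Q}\le3\rho_i$. By~\eqref{eq_cutoff} and~\eqref{eq_doubling},
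\[
\norm{\nabla^2(\chi_{w_i,r_i}Q)}\le1+12\frac{\rho_i}{r_i}+20\frac{\rho_i^2}{r_i^2}\le24\frac{\rho_i^2}{r_i^2}\le384\sqrt{M/N_i}.
\]
Put $\omega_i=\frac L{384}\sqrt{N_i/M}$. The balls $B(w_i,2r_i)$ are disjoint, so any sum of such functions $\omega_i\chi_{w_i,r_i}Q$, one for each $i$, belongs to $\F_L$. Lemma~\ref{lem_gauss} thus applies with $T_ie_s=\omega_i\nabla^2P_{i,s}$ and $K=\kappa_H$. It gives
\[
\frac\pi2n\kappa_H\ge\sum_i\omega_i\frac{\sqrt{N_i'}}2\ge\frac L{768\sqrt M}\sum_iN_i'\gtrsim\frac{Lp}{\sqrt n}.\qedhere
\]
\end{proof}

We can now answer the question for determined models.

\begin{theorem}\label{th_determined}
Let $p=q$. For all $n\ge1$, $L>0$ and $\kappa\ge0$, with infima over all poised sets,
\[
\inf_\Y\kappa_f\ \asymp\ \inf_\Y\kappa_g\ \asymp\ \inf_\Y\kappa_H\ \asymp\ L\sqrt n+n\sqrt{\kappa(\kappa+L)} .
\]
One set attains the three orders simultaneously. On a $\Lambda$-poised set, each of the three constants is $\gtrsim Ln/\Lambda$.
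\end{theorem}
\begin{proof}
Here $k\asymp n$. Combine Theorems~\ref{th_upper}, \ref{th_spacing} and~\ref{th_clusters} with Lemma~\ref{lem_basic}.
\end{proof}

\begin{remark}
For $\kappa=0$, a set of optimal order must have $\Lambda\gtrsim\sqrt n$. Relaxation preserves the order $L\sqrt n$ exactly when $\kappa\lesssim L/n$, and the tolerance $\kappa=L$ costs a factor of order $\sqrt n$.
\end{remark}

\section{Underdetermined models}\label{sec_under}

When $p$ is much smaller than $n^2$, Theorem~\ref{th_clusters} no longer matches the term $L\sqrt k$ of Theorem~\ref{th_upper}, and the term $\sqrt n\,\sigma$ may dominate $k\sigma$. To handle these two terms we use two published results. The first is the case of zero gradients in the extension theorem of Wells~\cite{Wel}; see also~\cite{LeG}.

\begin{lemma}\label{lem_wells}
Let $Z\subset\R^n$ and let $\psi:Z\to\R$ satisfy $\abs{\psi(z)-\psi(z')}\le\frac L4\norm{z-z'}^2$ for all $z,z'\in Z$. Then $\psi$ extends to a function in $\F_L$ whose gradient vanishes on $Z$.
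\end{lemma}

The second is the metric Ramsey theorem of Mendel and Naor~\cite{MN}, which we state for Euclidean sets. An ultrametric is a metric with $d(x,z)\le\max\{d(x,y),d(y,z)\}$.

\begin{lemma}\label{lem_mn}
For every finite $\Y\subset\R^n$ and $0<\varepsilon<1$, there are $\Y'\subset\Y$ with $\abs{\Y'}\ge\abs\Y^{1-\varepsilon}$ and an ultrametric $d$ on $\Y'$ such that $\norm{x-y}\le d(x,y)\le D\norm{x-y}$ on $\Y'$, where $1\le D\lesssim1/\varepsilon$.
\end{lemma}

We also use the bound $\mathbb P(u^Tw>t)\le e^{-nt^2/2}$ for $t\ge0$, where $w$ is a unit vector and $u$ is uniform on the unit sphere of $\R^n$~\cite[Lemma~2.2]{Bal}.

\subsection{Minimum Frobenius norm models}

\begin{theorem}\label{th_tree}
Every scheme has $\kappa_H\gtrsim L\sqrt k/\log^2(p+1)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_basic} we may assume $p\ge6n$. Lemma~\ref{lem_mn} with $\varepsilon=1/\log_2(p+1)$ gives $\abs{\Y'}\ge(p+1)/2$ and $D\lesssim\log(p+1)$.

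\emph{Step 1: perturbations at all scales.} For each integer $s$, the relation $d\le2^s$ partitions $\Y'$ into classes, and these partitions are nested. Choose $s_0<s_1$ so that the classes are singletons at level $s_0$ and there is one class at level $s_1$. At each level, fix a representative in each class.

Let $\alpha=(s,C)$ range over the classes $C$ of levels $s_0\le s<s_1$. Let $z$ represent $C$, and let $z'$ represent the class of level $s+1$ that contains $C$. Put
\[
u_\alpha=2^{-s-1}(z-z'),\qquad c_\alpha=(z+z')/2,\qquad t_s=2^s/(4D),
\]
so that $\norm{u_\alpha}\le1$. Lemma~\ref{lem_wells} gives $\phi_\alpha\in\F_{4/t_s^2}$ that equals $1$ where $\dist(x,C)\le t_s$ and $0$ where $\dist(x,C)\ge2t_s$. Its gradient vanishes outside the shell
\[
S_\alpha=\{x:t_s<\dist(x,C)<2t_s\},
\]
and so has norm at most $4/t_s$.

Distinct classes of level $s$ are more than $4t_s$ apart. Thus $\phi_\alpha$ restricted to $\Y'$ is the indicator of $C$. Moreover, if $x\in S_\alpha$, the points of $\Y'$ nearest to $x$ lie in $C$, and $\dist(x,\Y')\in(t_s,t_{s+1})$. This determines $\alpha$, so the shells are pairwise disjoint.

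For $a\in\R^n$, define $F_{\alpha,a}(x)=2^{s+1}\phi_\alpha(x)\,a^T(x-c_\alpha)$, and let $T_\alpha a$ be the Hessian of its model. The Hessian of $F_{\alpha,a}$ vanishes almost everywhere outside $S_\alpha$. On $S_\alpha$ we have $\norm{x-c_\alpha}\le2^{s+2}$, so for $\norm a\le1$,
\[
\norm{\nabla^2F_{\alpha,a}}\le2^{s+1}\Big(\frac8{t_s}+\frac{2^{s+4}}{t_s^2}\Big)\le576D^2 .
\]
Consequently, the maps $T_\alpha$ satisfy the hypothesis of Lemma~\ref{lem_gauss} with $K=576D^2\kappa_H/L$.

\emph{Step 2: a large fixed subspace.} For $A\in\Sy$, let $Q_A(x)=\frac12x^TAx$ and $\Pi A=\sum_\alpha T_\alpha(Au_\alpha)$. The first-order Taylor polynomials of $Q_A$ at $z$ and $z'$ differ by $(A(z-z'))^T(x-c_\alpha)$. Summing over the classes that contain a given point of $\Y'$, these differences telescope. So, on $\Y'$, the function $\sum_\alpha F_{\alpha,Au_\alpha}$ equals $Q_A$ minus its first-order Taylor polynomial at the representative of level $s_1$.

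The model of this function has Hessian $\Pi A$ and the same values on $\Y'$. Hence $\Pi A-A$ lies in the kernel of the map that sends $B\in\Sy$ to $Q_B|_{\Y'}$ modulo affine functions. That map is onto, because the $\ell_j$ exist, so its rank is at least $\abs{\Y'}-n-1$. It follows that $E=\ker(\Pi-I)$ has dimension
\[
N\ge\abs{\Y'}-n-1\ge p/4 .
\]

\emph{Step 3: choice of the density.} We use the determinant argument of Kiefer and Wolfowitz~\cite{KW}. Let $R$ be a density that maximizes the Gram determinant of a basis of $E$ under $\langle\cdot,\cdot\rangle_R$. The maximum is positive, as $R=I/n$ shows, and the maximizers do not depend on the basis. Let $A_1,\dots,A_N$ be an $R$-orthonormal basis of $E$. For a unit vector $u$, differentiate the determinant along $(1-t)R+tuu^T$ at $t=0$. This gives $\sum_b\norm{A_bu}^2\le N$. By the inequalities of Cauchy--Schwarz and Bessel, followed by Lemma~\ref{lem_gauss},
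\begin{align*}
N=\sum_b\langle A_b,\Pi A_b\rangle_R&=\sum_\alpha\sum_{b,l}(A_bu_\alpha)_l\,\langle A_b,T_\alpha e_l\rangle_R\\
&\le\sqrt N\sum_\alpha\Big(\sum_l\norm{T_\alpha e_l}_R^2\Big)^{1/2}\le\frac\pi2\sqrt{Nn}\,K .
\end{align*}
Therefore $K\gtrsim\sqrt{p/n}$, which is the claim.
\end{proof}

The next estimate accounts for the term $\sqrt n\,\sigma$.

\begin{theorem}\label{th_linear}
Every scheme has $\kappa_f\gtrsim\kappa\sqrt n+\sqrt{n\kappa L/\log(p+1)}$.
\end{theorem}
\begin{proof}
Assume $\kappa>0$. First take $f=0$ and $\gamma_j=\pm\kappa$. Since $2\nabla\m(0)^Tu=\m(u)-\m(-u)$, we get $\kappa\sum_j\abs{\nabla\ell_j(0)^Tv}\le\kappa_f\norm v$ for all $v$. Averaging over $v\sim N(0,I)$ gives $\kappa\sum_j\norm{\nabla\ell_j(0)}\lesssim\sqrt n\,\kappa_f$. On the other hand, the divergence of the identity $x=\sum_j\ell_j(x)y^j$ gives $n\le\sum_j\norm{\nabla\ell_j(0)}$. Hence $\kappa_f\gtrsim\kappa\sqrt n$.

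Now let $\tau=3\sqrt{\log(p+1)/n}$. By a union bound, some unit vector $u$ has $\abs{u^T(y-y')}\le\tau\norm{y-y'}$ for all $y,y'\in\Y$. Put $r=\sqrt{\kappa/L}$ and $G=Lr/(4\tau)$. Let $Z$ be a maximal subset of $\Y$ that contains $0$ and has mutual distances at least $r$. By Lemma~\ref{lem_wells}, there is $\psi\in\F_L$ with $\psi(z)=Gu^Tz$ and $\nabla\psi(z)=0$ on $Z$.

Let $f(x)=Gu^Tx-\psi(x)$. Every $y\in\Y$ is within $r$ of $Z$, so $\abs{f(y)}\le G\tau r+Lr^2/2\le\kappa$. The data $\gamma=0$ are therefore admissible, and $\kappa_f\ge f(u)\ge G-L/2$. Since $\kappa_f\gtrsim L$, we obtain $\kappa_f\gtrsim G$.
\end{proof}

\begin{theorem}\label{th_mfn}
Let $n<p\le q$, and put
\[
\Phi_H=L\sqrt k+k\sigma,\qquad\Phi=\Phi_H+\sqrt n\,\sigma,\qquad\mu=\min\{\log^2(p+1),\,n/\sqrt p\}.
\]
There is a set whose minimum Frobenius norm model has $\kappa_H\lesssim\Phi_H$ and $\kappa_f,\kappa_g\lesssim\Phi$. Every scheme, and so every minimum Frobenius norm model, has $\kappa_H\gtrsim\Phi_H/\mu$ and $\kappa_f,\kappa_g\gtrsim\Phi/\mu$. If $\kappa\ge L$, the factor $\mu$ can be omitted.
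\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{th_upper}. By Lemma~\ref{lem_basic}, lower bounds pass from $\kappa_H$ to $\kappa_f$ and from $\kappa_f$ to $\kappa_g$. Theorems~\ref{th_spacing}, \ref{th_tree} and~\ref{th_linear} give them with the factor $\log^2(p+1)$. Theorems~\ref{th_spacing} and~\ref{th_clusters} give them with the factor $n/\sqrt p$, because $p/n^{3/2}=\sqrt k\,\sqrt p/n$ and $k\ge\sqrt n\,\sqrt p/n$. If $\kappa\ge L$, then $\Phi_H\asymp k\kappa$ and $\Phi\asymp(k+\sqrt n)\kappa$, so Theorems~\ref{th_spacing} and~\ref{th_linear} suffice.
\end{proof}

\begin{remark}
For $\kappa=L$ the optimal error constants have order $L(\sqrt n+p/n)$. Thus a relaxed model can use order $n^{3/2}$ points, and no more, while keeping the order $L\sqrt n$.
\end{remark}

\subsection{Minimum spectral norm models}

A \emph{minimum spectral norm model} is a quadratic interpolant of $f$ on $\Y$ that minimizes $\norm{\nabla^2\m}$. It solves a semidefinite program and need not depend linearly on the data. We show that, on a suitable set, it escapes the lower bounds above. The short steps from each $x^i$ will be taken in a random subspace $V_i$. Property~\eqref{eq_design} below is a metric analogue of the subspace designs of~\cite{GX}, and is obtained by a standard net argument. We write $P_V$ for the orthogonal projection onto $V$.

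\begin{lemma}\label{lem_design}
For every integer $\nu\ge1000$ there are subspaces $V_1,\dots,V_\nu\subset\R^\nu$ of dimension $\lfloor\nu/1000\rfloor$ with the following property. For any $\beta_i\in V_i$, there is $B\in\R^{\nu\times\nu}$ with $P_{V_i}Be_i=\beta_i$ for all $i$ and $\norm B\le45\max_i\norm{\beta_i}$.
\end{lemma}
\begin{proof}
Choose the $V_i$ independently and uniformly. Fix a subspace $W$ of dimension $r$, where $1\le r\le\nu/1000$. The unit spheres of $W$ and $V_i$ have $\frac14$-nets of size at most $9^{\nu/1000}$, the second obtained by randomly rotating a fixed net. The norm $\norm{P_WP_{V_i}}$ is at most twice the largest inner product between the two nets. Hence
\[
\mathbb P\big(\norm{P_WP_{V_i}}>\tfrac14\big)\le9^{\nu/500}e^{-\nu/128}\le e^{-\nu/300}.
\]
The $\nu\times r$ matrices with orthonormal columns have a $\frac18$-net of size at most $17^{r\nu}$ in the spectral norm. This gives a $\frac14$-net of the orthogonal projections of rank $r$. The probability that some member of it has $\norm{P_WP_{V_i}}>\frac14$ for at least $1500r$ indices is at most $17^{r\nu}2^\nu e^{-5r\nu}\le e^{-r\nu}$. These probabilities sum to less than one over $r$. So we can fix the $V_i$ such that, for every subspace $W$,
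\begin{equation}\label{eq_design}
\big|\{i:\norm{P_WP_{V_i}}>\tfrac12\}\big|\le1500\dim W .
\end{equation}
The cases $\dim W=0$ and $\dim W>\nu/1000$ are trivial.

Let $X$ be a nonzero matrix with columns $v_i\in V_i$ and singular values $s_1\ge s_2\ge\cdots$. Sort the columns by decreasing norm and split them into consecutive groups of $1500$, the last possibly smaller. Let $t_j$ be the Frobenius norm of group $j$, with $t_j=0$ after the last group. Apply~\eqref{eq_design} to the span $W$ of the first $r$ left singular vectors. For every $r\ge0$,
\[
\sum_{j>r}s_j^2=\sum_i\norm{(I-P_W)v_i}^2\ge\frac34\sum_{j>r}t_j^2 .
\]
In particular, $t_j=0$ when $s_j=0$. Over the other indices $1/s_j$ is nondecreasing, so summation by parts gives $\sum t_j^2/s_j\le\frac43\sum s_j$. By the Cauchy--Schwarz inequality,
\[
\sum_i\norm{v_i}\le\sqrt{1500}\sum_jt_j\le\sqrt{1500}\Big(\sum_js_j\Big)^{1/2}\Big(\sum_j\frac{t_j^2}{s_j}\Big)^{1/2}\le45\norm X_* .
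\]
On the space of such matrices, with the nuclear norm, the functional $X\mapsto\sum_i\beta_i^Tv_i$ therefore has norm at most $45\max_i\norm{\beta_i}$. Extend it to $\R^{\nu\times\nu}$ by the Hahn--Banach theorem. The matrix $B$ that represents the extension has the required properties.
\end{proof}

\begin{theorem}\label{th_spectral}
Let $\kappa=0$ and $n<p\le n^2/10^4$. There is a set $\Y\subset\overline B(y^0,\delta)$ of $p+1$ points such that, for every $f\in\F_L$, minimum spectral norm models exist, and each satisfies~\eqref{eq_constants} with $\kappa_H=136L$ and $\kappa_f=\kappa_g=172L$.
\end{theorem}
\begin{proof}
Let $\nu=\lfloor n/2\rfloor\ge5000$ and $h=1/(2\sqrt n)$. Place the subspaces $V_i$ of Lemma~\ref{lem_design} in the span of $e_{\nu+1},\dots,e_{2\nu}$, and fix an orthonormal basis of each. Consider the points
\[
0,\qquad he_j\ \ (j\le n),\qquad x^i=-e_i/2\ \ (i\le\nu),\qquad x^i+hv\ \ (i\le\nu),
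\]
where $v$ ranges over the basis of $V_i$. There are more than $\nu\lfloor\nu/1000\rfloor\ge n^2/10^4$ of them. Let $\Y$ be any $p+1$ of these points that include $0$ and all the $he_j$.

Subtracting an affine function, assume $f(0)=0$ and $\nabla f(0)=0$. We construct an interpolant on all the listed points. Define $g$ and a diagonal matrix $H_0$ by~\eqref{eq_g} and~\eqref{eq_diag}, with $\mathcal S=\{(i,i):i\le\nu\}$ and the other diagonal entries zero. As in Theorem~\ref{th_upper}, $\norm{H_0}\le L$ and $\norm g\le\sqrt nLh=L/2$. Define $\beta_i\in V_i$ by its coordinates
\[
v^T\beta_i=2g^Tv-\frac2h\big(f(x^i+hv)-f(x^i)\big).
\]
Then $\norm{\beta_i}\le2\norm g+2\norm{\nabla f(x^i)}+Lh\sqrt n\le3L$.

Take $B$ from Lemma~\ref{lem_design}, and place it in rows $\nu+1,\dots,2\nu$ and columns $1,\dots,\nu$ of an otherwise zero $n\times n$ matrix. Then $H=H_0+B+B^T$ has $\norm H\le L+\norm B\le136L$. The polynomial $Q(x)=g^Tx+\frac12x^THx$ interpolates $f$ at the listed points on the axes, because $B+B^T$ has zero diagonal. For a basis vector $v$ of $V_i$ we have $v^THv=0$ and $v^THx^i=-\frac12v^T\beta_i$. Thus
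\[
Q(x^i+hv)-Q(x^i)=hg^Tv-\tfrac h2v^T\beta_i=f(x^i+hv)-f(x^i),
\]
and $Q$ interpolates at the remaining points too.

It follows that a minimum spectral norm model $\m$ exists and has $\norm{\nabla^2\m}\le136L$. It satisfies~\eqref{eq_g}, so $\norm{\nabla\m(0)}\le\sqrt n\,h\cdot137L/2\le35L$. On the unit ball, the gradient error is then at most $35L+137L=172L$. Since $\m(0)=f(0)$, the same number bounds the error in the values.
\end{proof}

\section{Conclusions}\label{sec_concl}

Table~\ref{table_orders} lists the orders obtained. For determined models the question is settled up to absolute constants for every tolerance, and the best sets for exact interpolation are badly poised. At $p=\lfloor n^2/10^4\rfloor$, the Frobenius norm forces constants of order at least $L\sqrt n$ on every set, whereas the spectral norm achieves order $L$ on a suitable one. We did not optimize the absolute constants, so these comparisons describe growth with $n$ and not performance in small dimensions.

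One gap remains in Theorem~\ref{th_mfn}. When $p=o(n^2)$ and $\kappa$ is small, the upper and lower bounds differ by up to $\log^2(p+1)$, and we do not know whether some logarithmic factor is needed. We also leave open the optimal constants of minimum spectral norm models for $\kappa>0$, and how close $p$ can come to $q$ while their constants stay bounded for $\kappa=0$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
\bf Model type&\bf Tolerance&$\kappa_H$&$\kappa_f,\ \kappa_g$&\bf Theorem\\\midrule
Determined&$\kappa=0$&$L\sqrt n$&$L\sqrt n$&\ref{th_determined}\\
&any $\kappa$&$L\sqrt n+n\sigma$&$L\sqrt n+n\sigma$&\ref{th_determined}\\\midrule
Min.\ Frobenius norm&$\kappa\ge L$&$k\kappa$&$(k+\sqrt n)\kappa$&\ref{th_mfn}\\
&any $\kappa$ $(\ast)$&$L\sqrt k+k\sigma$&$L\sqrt k+(k+\sqrt n)\sigma$&\ref{th_mfn}\\\midrule
Min.\ spectral norm&$\kappa=0$&$O(L)$&$O(L)$&\ref{th_spectral}\\\bottomrule
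\end{tabular}
\caption{Orders of the best constants over all sets of $p+1$ points, with $k=p/n$ and $\sigma=\sqrt{\kappa(\kappa+L)}$. In row $(\ast)$ the lower bound loses the factor $\min\{\log^2(p+1),n/\sqrt p\}$. The last row requires $p\le n^2/10^4$.}\label{table_orders}
\end{table}

\end{document}
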